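\documentclass[pra,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,physics}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ad}{^\dagger}

\begin{document}

\title{The quantum low-rank approximation problem for channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend the solution of the quantum low-rank approximation problem from states to channels. Half the diamond distance from a channel to the nearest channel with at most $R$ Kraus operators is exactly $\eps_R=\min\|\sum_{i>R}K_i\ad K_i\|$, where the minimum runs over Kraus representations of the target. An optimal channel has Kraus operators $K_iG^{-1/2}$ for $i\leq R$, with $G=\sum_{i\leq R}K_i\ad K_i$. The same channel is optimal against adaptive protocols with $n$ uses, with error exactly $1-(1-\eps_R)^n$, whenever this number is at most $0.98$. We find the sharp condition on $n$ and $\eps_R$ for this formula, and do the same for the fidelity and the monotone $\alpha$-$z$ R\'enyi divergences with $\alpha<1$. For states, our solution is optimal for every distance that obeys data processing. We also extend the Hilbert-Schmidt solution to channels with input dimension $d$, using at most $d-1$ extra Kraus operators. As an application, we determine how many environment qubits are needed to imitate a given channel.
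\end{abstract}

\maketitle

\section{Introduction}

The best way to lower the rank of a matrix is to discard its smallest singular values~\cite{EY}. For a quantum state this is not a complete answer, because truncation destroys normalization. Ezzell, Holmes, and Coles~\cite{EHC} posed the resulting quantum low-rank approximation problem (QLRAP) and solved it for the Hilbert-Schmidt and trace distances. Johnston and Li~\cite{JL} then solved it for every norm that is invariant under unitary conjugation.

In this work, we replace the state by a quantum channel. The rank becomes the Kraus rank, which is the dimension of the smallest environment that implements the channel. The trace distance becomes the diamond distance. A state is a channel with a one-dimensional input, so the original QLRAP is a special case.

The majorization arguments of Refs.~\cite{EHC,JL} do not carry over. Normalization is now an operator equation, and the distance is no longer a function of one spectrum. Moreover, a channel can be used repeatedly, with each input depending on the earlier outputs.

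Nevertheless, the problem has an exact answer. One projects the environment onto the $R$-dimensional subspace that it is least likely to leave, in the worst case over inputs, and then restores normalization at the input. The optimal error equals the probability of leaving this subspace. The same channel remains exactly optimal under adaptive use, until the error exceeds $0.98$. This is our main result, Theorem~\ref{thm:main}. To our knowledge it is new even for a single use.

The method also adds to what is known for states. It covers every distance that obeys data processing, including those that do not come from a norm. We also correct the description of the set of trace-distance minimizers in Ref.~\cite{EHC}. Our main application is to compression: we find the least number of environment qubits with which a channel can be imitated inside an arbitrary quantum algorithm.

\section{Background: Low-rank approximation of states and channels}

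Let $\rho$ be a state with eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$. Let $\Pi_R$ project onto $R$ leading eigenvectors, and put $\tau_R=\Pi_R\rho\Pi_R$. Ref.~\cite{EHC} shows that, among states $\sigma$ of rank at most $R$, the state
\begin{equation}\label{eq:additive}
\tau_R+\frac{1-\Tr\tau_R}{R}\,\Pi_R
\end{equation}
minimizes both $D_{HS}(\rho,\sigma)=\Tr[(\rho-\sigma)^2]$ and $D_T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. The second minimum is $\sum_{i>R}\lambda_i$. The same state is optimal for all the norms of Ref.~\cite{JL}. Recent variants concern the Schmidt rank of pure states~\cite{Schmidt} and invariant divergences between matrices~\cite{Wang}.

For channels, Lancien and Winter~\cite{LW} bound the Kraus rank needed for approximation without a reference system, which is a weaker requirement than ours. Carignan-Dugas, Alexander, and Emerson~\cite{CAE} use the polar decomposition of the leading Kraus operator to estimate error propagation in circuits. Kretschmann, Schlingemann, and Werner~\cite{KSW} give a minimax formula for the fidelity of two channels. The single-use fidelity case of Theorem~\ref{thm:other} can also be derived from their formula. Converting it with the Fuchs--van de Graaf inequalities only places the optimal trace-distance error between $\eps_R/2$ and $\sqrt{\eps_R}$.

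\section{Low-rank approximation problem for channels}

\subsection{Set-up and notation}

All spaces are finite-dimensional, and $\|\cdot\|$ is the operator norm or the Euclidean norm. The target is a channel $\NC$ from $A$ to $B$, and $d=\dim A$. Let $\CC_R$ be the set of channels from $A$ to $B$ with at most $R$ Kraus operators. We assume $R\dim B\geq d$, so that $\CC_R$ is not empty.

We call a function $D$ of two states, with values in $[0,\infty]$, a \emph{monotone distance} if it does not increase when the same channel acts on both states. It need not be symmetric. One example is $D_T$. Another is $D_{\alpha,z}=(\alpha-1)^{-1}\log Q_{\alpha,z}$, where
\begin{equation}
Q_{\alpha,z}(\rho,\sigma)=\Tr\Big[\big(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac{\alpha}{z}}\sigma^{\frac{1-\alpha}{2z}}\big)^z\Big].
\end{equation}
For $0<\alpha<1$, this is monotone exactly when $z\geq\max\{\alpha,1-\alpha\}$~\cite{AD}, and we always take $(\alpha,z)$ in this range. It includes the Petz ($z=1$) and sandwiched ($z=\alpha$) R\'enyi divergences, and $Q_{1/2,1/2}$ is the root fidelity.

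An \emph{$n$-use protocol} prepares a state and calls an unknown channel $n$ times. It has an arbitrary memory and applies an arbitrary channel after each call. Let $D^{(n)}(\NC,\MC)$ be the supremum, over such protocols, of the distance $D$ between the final states obtained with $\NC$ and with $\MC$. In particular, $D_T^{(1)}(\NC,\MC)=\frac12\|\NC-\MC\|_\diamond$. The QLRAP for channels is to find
\begin{equation}
\min_{\MC\in\CC_R}D^{(n)}(\NC,\MC).
\end{equation}
For $D_T$ and $D_{\alpha,z}$ the minimum exists, since $\CC_R$ is compact and $D^{(n)}$ is a supremum of continuous functions of $\MC$.

Fix a Stinespring isometry $V:A\to B\otimes E$ of $\NC$ with $\dim E\geq R$, and write $\Gamma(T)=V\ad(I\otimes T)V$. Define
\begin{equation}\label{eq:eps}
\eps_R=\min_P\|\Gamma(I-P)\|,
\end{equation}
where $P$ ranges over projectors of rank $R$ on $E$. Writing $V=\sum_iK_i\otimes\ket{i}$ in a basis adapted to $P$ gives $\Gamma(I-P)=\sum_{i>R}K_i\ad K_i$. Our proofs work for any $V$, so Theorem~\ref{thm:main} will show that $\eps_R$ does not depend on this choice.

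If $G=\Gamma(P)$ is invertible, then
\begin{equation}\label{eq:W}
W=(I\otimes P)VG^{-1/2}
\end{equation}
is an isometry. It defines a channel $\MC_P\in\CC_R$ with Kraus operators $K_iG^{-1/2}$, $i\leq R$. This is the standard way to restore trace preservation. We write $\MC^*$ for $\MC_P$ when $P$ attains the minimum in Eq.~\eqref{eq:eps}.

For $\eps\in[0,1]$ we use the abbreviations
\begin{equation}\label{eq:abbr}
a=\sqrt{1-\eps},\quad p=(1-\eps)^n,\quad \kappa=\frac{1-a}{1+a},
\end{equation}
with $\eps=\eps_R$ unless stated otherwise. Finally, let
\begin{equation}
\beta_D(p)=D\big(\mathrm{diag}(p,1-p),\,\mathrm{diag}(1,0)\big).
\end{equation}
This equals $1-p$ for $D_T$ and $\frac{\alpha}{1-\alpha}\log\frac1p$ for $D_{\alpha,z}$.

\subsection{Trace distance}

We will show that $\MC^*$ is optimal and that its error is $1-p$. The proof rests on two lemmas. The first finds a test that the approximation always passes and that the target fails with probability at least $\eps_R$. Like Ref.~\cite{KSW}, it applies a minimax theorem to operators between the two environments.

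\begin{lemma}\label{lem:lower}
For every $\MC\in\CC_R$, every monotone distance $D$, and every $n$, we have $D^{(n)}(\NC,\MC)\geq\beta_D(p)$.
\end{lemma}

\begin{proof}
Let $V'=\sum_{j=1}^RL_j\otimes\ket{j}$ be a Stinespring isometry of $\MC$. For a state $\omega$ on $A$ and any linear map $C:\mathbb{C}^R\to E$, put
\begin{equation}
\Delta_C=V-(I\otimes C)V',\quad F(\omega,C)=\Tr[\omega\Delta_C\ad\Delta_C].
\end{equation}
Choose a projector $P$ of rank $R$ whose range contains that of $C$. Then $(I\otimes(I-P))\Delta_C=(I\otimes(I-P))V$, and hence
\begin{equation}
\max_\omega F(\omega,C)=\|\Delta_C\|^2\geq\|\Gamma(I-P)\|\geq\eps_R .
\end{equation}
The function $F$ is continuous, linear in $\omega$, and convex in $C$, and the states form a compact convex set. Sion's theorem~\cite{Sion} therefore gives $\max_\omega\inf_CF=\inf_C\max_\omega F$. So a single state $\omega$ satisfies $F(\omega,C)\geq\eps_R$ for all $C$.

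Let $\psi$ be a purification of $\omega$, and let $\Pi$ project onto the span of the vectors $L_j\psi$. We have
\begin{equation}
F(\omega,C)=\sum_i\Big\|K_i\psi-\sum_jC_{ij}L_j\psi\Big\|^2 .
\end{equation}
Minimizing over each row of $C$ separately gives
\begin{equation}
\sum_i\|(I-\Pi)K_i\psi\|^2\geq\eps_R .
\end{equation}
Thus, on input $\psi$, the output of $\MC$ passes the test $\Pi$ with certainty, while the output of $\NC$ passes with probability at most $1-\eps_R$.

Run this test $n$ times independently, and accept if every run passes. Then $\MC$ is accepted with certainty and $\NC$ with probability at most $p$. By turning rejections into acceptances with a suitable probability, we make the latter exactly $p$. This protocol achieves $\beta_D(p)$.
\end{proof}

The second lemma reduces any protocol, however large its memory, to a pair of qutrit states. Let $\ket{\theta}=\cos\theta\ket{0}+\sin\theta\ket{1}$ and
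\begin{equation}
\rho_{g,\theta}=g\ketbra{\theta}+(1-g)\ketbra{2},\quad \sigma_0=\ketbra{0}.
\end{equation}
The telescoping step in the proof parallels the usual argument for compositions of averaged operators~\cite{CY}.

\begin{lemma}\label{lem:upper}
Let $P$ be any projector with $\|\Gamma(I-P)\|\leq\eps<1$, and define $a,p,\kappa$ from this $\eps$. For every $n$-use protocol there are $g\in[p,1]$ and $\theta\in[0,\pi/2]$ with
\begin{equation}\label{eq:key}
\sin^2\theta\leq n\kappa\,(1-p/g),
\end{equation}
and a channel that maps $\rho_{g,\theta}$ and $\sigma_0$ to the final states obtained with $\NC$ and $\MC_P$, respectively.
\end{lemma}

\begin{proof}
Put $Y=G^{1/2}/a$, so that $(I\otimes P)V=aWY$. Each eigenvalue $y$ of $Y$ lies in $[1,1/a]$ and so satisfies $y-1\leq\kappa(y+1)$. Multiplying by $y-1$ gives
\begin{equation}\label{eq:Y}
(Y-I)^2\leq\kappa\,(Y^2-I).
\end{equation}

Purify the protocol. It then starts in a unit vector $\psi_0$, applies an isometry $U_k$ after the $k$th call, and ends with a partial trace $\Tr_{\rm env}$ over all environments. Set $\chi_0=\psi_0$ and
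\begin{equation}
\psi_k=U_kW\psi_{k-1},\qquad \chi_k=U_kWY\chi_{k-1},
\end{equation}
where $W$ and $Y$ act on the register sent to the $k$th call. The final state for $\MC_P$ is $\Tr_{\rm env}\ketbra{\psi_n}$.

The channel $\NC$ is a sum of two completely positive maps, corresponding to $P$ and $I-P$. Expanding all $n$ calls in this way, the final state for $\NC$ is
\begin{equation}
p\,\Tr_{\rm env}\ketbra{\chi_n}+Z,\qquad Z\geq0 .
\end{equation}
Let $g=p\|\chi_n\|^2$. Then $\Tr Z=1-g$, so $g\leq1$. Also $g\geq p$, because $Y\geq I$.

Since $U_kW$ is an isometry,
\begin{equation}
\|\chi_k-\psi_k\|\leq\|(Y-I)\chi_{k-1}\|+\|\chi_{k-1}-\psi_{k-1}\| .
\end{equation}
We sum over $k$, apply the Cauchy--Schwarz inequality, and use Eq.~\eqref{eq:Y}:
\begin{align}
\|\chi_n-\psi_n\|^2&\leq n\sum_{k=1}^n\|(Y-I)\chi_{k-1}\|^2\notag\\
&\leq n\kappa\sum_{k=1}^n\big(\|\chi_k\|^2-\|\chi_{k-1}\|^2\big)\notag\\
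&=n\kappa\,\big(\|\chi_n\|^2-1\big).
\end{align}
Define $\theta$ by $\cos\theta=|\langle\psi_n|\chi_n\rangle|/\|\chi_n\|$. The distance from $\chi_n$ to the complex line through $\psi_n$ is $\|\chi_n\|\sin\theta$, and it is at most $\|\chi_n-\psi_n\|$. Dividing by $\|\chi_n\|^2=g/p$ proves Eq.~\eqref{eq:key}.

The required channel first measures whether the qutrit is in $\ket{2}$. If so, it outputs $Z/(1-g)$, or any state if $g=1$. If not, it applies an isometry taking $\ket{0}$ to $\psi_n$ and $\ket{\theta}$ to a multiple of $\chi_n$, followed by $\Tr_{\rm env}$.
\end{proof}

We can now solve the problem for the trace distance.

\begin{theorem}\label{thm:main}
For every channel $\NC$,
\begin{equation}\label{eq:diamond}
\min_{\MC\in\CC_R}\tfrac12\|\NC-\MC\|_\diamond=\eps_R .
\end{equation}
More generally, if $n\kappa\leq1-p$, then
\begin{equation}\label{eq:adaptive}
\min_{\MC\in\CC_R}D_T^{(n)}(\NC,\MC)=1-(1-\eps_R)^n .
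\end{equation}
This condition holds whenever the right-hand side is at most $0.98$. If $\eps_R<1$, both minima are attained by $\MC^*$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:lower} gives the lower bounds and settles the case $\eps_R=1$. Suppose that $\eps_R<1$.

On the span of $\ket0$ and $\ket1$, the operator $\sigma_0-\rho_{g,\theta}$ has trace $1-g$ and determinant $-g\sin^2\theta$. Its remaining eigenvalue is $g-1\leq0$. Hence $D_T(\rho_{g,\theta},\sigma_0)$ is the larger root of
\begin{equation}
h(\mu)=\mu^2-(1-g)\mu-g\sin^2\theta .
\end{equation}
For $g\geq p$, both this root and $1-p$ lie in $[1-g,\infty)$, where $h$ is increasing. Since $h(1-p)=(1-p)(g-p)-g\sin^2\theta$, we have $D_T(\rho_{g,\theta},\sigma_0)\leq1-p$ if and only if
\begin{equation}\label{eq:criterion}
\sin^2\theta\leq(1-p)(1-p/g).
\end{equation}
When $n\kappa\leq1-p$, this follows from Eq.~\eqref{eq:key}. Lemma~\ref{lem:upper} and monotonicity then give $D_T^{(n)}(\NC,\MC^*)\leq1-p$, proving Eq.~\eqref{eq:adaptive}.

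For $n=1$ we always have $\kappa\leq1-a^2=1-p$, which proves Eq.~\eqref{eq:diamond}. For general $n$, put $t=-\ln p$. Then $n\kappa=n\tanh(t/4n)\leq t/4$. The inequality $t/4\leq1-e^{-t}$ holds at $t=0$ and at $t=\ln50<3.92$, and by concavity it holds in between. So the condition is met whenever $p\geq1/50$.
\end{proof}

When the condition fails, the minimum lies in $[1-p,1]$, so Eq.~\eqref{eq:adaptive} is still correct to within $0.02$. For parallel uses no condition is needed. Indeed, the single-use upper bound applies to $\NC^{\otimes n}$ with the projector $P^{\otimes n}$, and the protocol of Lemma~\ref{lem:lower} is parallel.

For a state $\rho$, the environment has the same nonzero spectrum as $\rho$. Thus $\eps_R=\sum_{i>R}\lambda_i$, and we recover the value found in Ref.~\cite{EHC}. In this case all minimizers can be listed.

\begin{proposition}\label{prop:set}
Let $\rho$ be a state of dimension at least $R$. The states of rank at most $R$ that minimize $D_T(\rho,\sigma)$ are exactly
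\begin{equation}
\sigma=\Pi_R\rho\Pi_R+\eps_R\,\omega,
\end{equation}
where $\Pi_R$ projects onto $R$ leading eigenvectors and $\omega$ is any state supported in its range.
\end{proposition}

\begin{proof}
Let $\Pi$ be a projector of rank $R$ whose range contains that of $\sigma$. Then $D_T(\rho,\sigma)\geq1-\Tr[\Pi\rho]\geq\eps_R$. By Ky Fan's maximum principle, the last step is an equality only if $\Pi$ projects onto $R$ leading eigenvectors. For such $\Pi$, the operator $\rho-\sigma$ is block diagonal, and
\begin{equation}
2D_T(\rho,\sigma)=\eps_R+\|\sigma-\Pi\rho\Pi\|_1 .
\end{equation}
The operator $\sigma-\Pi\rho\Pi$ has trace $\eps_R$. Its trace norm therefore equals $\eps_R$ exactly when it is positive semi-definite.
\end{proof}

Theorem 2 of Ref.~\cite{EHC} lists only those $\omega$ that are diagonal in the eigenbasis of $\rho$. The proof of Lemma 3 there shows that some minimizer commutes with $\rho$, but not that all do. In the example of that paper, $\rho=\mathrm{diag}(0.41,0.39,0.2,0)$ and $R=2$, the state with upper-left block
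\begin{equation}
\begin{pmatrix}0.51&0.10\\0.10&0.49\end{pmatrix}
\end{equation}
is also optimal. Its eigenvectors are rotated by about $42^\circ$. This strengthens the warning in Ref.~\cite{EHC} against using the trace distance for principal component analysis (PCA).

\subsection{Other monotone distances}

Neither lemma is specific to the trace distance, and the same channel $\MC^*$ solves the problem for other distances too.

\begin{theorem}\label{thm:other}
Let $\eps_R<1$. The channel $\MC^*$ minimizes $D^{(n)}(\NC,\cdot)$ over $\CC_R$, with minimum $\beta_D(p)$, in each of the following cases:

(i) $D=D_{\alpha,z}$ and $n\kappa\leq\alpha/z$;

(ii) $G$ is a multiple of the identity, $D$ is any monotone distance, and $n$ is arbitrary.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:lower} and \ref{lem:upper}, it suffices to show that $D(\rho_{g,\theta},\sigma_0)\leq\beta_D(p)$ for the pair arising from each protocol.

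In case (i), put $s=\alpha/z\leq1$. Equation~\eqref{eq:key} and the weighted arithmetic-geometric mean inequality give
\begin{equation}
\cos^2\theta\geq1-s+s\,p/g\geq(p/g)^s .
\end{equation}
Hence $Q_{\alpha,z}(\rho_{g,\theta},\sigma_0)=g^\alpha\cos^{2z}\theta\geq p^\alpha$, as required.

In case (ii), $G=(1-\eps_R)I$, so $Y=I$ in the proof of Lemma~\ref{lem:upper}. Then $g=p$ and $\theta=0$, and the distance is $\beta_D(p)$.
\end{proof}

Every state falls under case (ii). So the rescaled truncation $\tau_R/\Tr\tau_R$, which in general is not optimal for $D_{HS}$~\cite{EHC}, is optimal for all monotone distances at once. For the fidelity this is folklore.

Case (ii) also gives a closed form for Pauli channels with error probabilities $q_1\geq q_2\geq\cdots$. The Choi state has spectrum $\{q_i\}$, so Eq.~\eqref{eq:diamond} and the solution for states give $\eps_R\geq\sum_{i>R}q_i$. Keeping the $R$ likeliest errors attains this value, with $G$ a multiple of the identity.

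Next we show that the conditions on $n$ and $\eps_R$ cannot be weakened. The protocol accumulates an angle over many uses, in the spirit of Ref.~\cite{DFY}.

\begin{theorem}\label{thm:sharp}
Let $0<\eps<1$ and $R=1$. Let $\NC$ be the amplitude damping channel, with $K_1=\mathrm{diag}(1,a)$ and $K_2=\sqrt{\eps}\ketbra{0}{1}$. Then $\eps_1=\eps$. The minimum of $D^{(n)}(\NC,\cdot)$ over $\CC_1$ is strictly larger than $\beta_D(p)$ if $D=D_T$ and $n\kappa>1-p$, or if $D=D_{\alpha,z}$ and $n\kappa>\alpha/z$.
\end{theorem}

\begin{proof}
Each $\MC\in\CC_1$ is conjugation by a unitary $U$. Send in $U\ad\ket1$ and test for $\ket1$. Then $\MC$ passes with certainty, and $\NC$ passes with probability $(1-\eps)|\bra1U\ket1|^2$. By Eq.~\eqref{eq:diamond} this gives $\eps_1\geq\eps$, and discarding $K_2$ gives equality. If $U$ is not diagonal, $n$ repetitions of this test already exceed $\beta_D(p)$.

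Now let $U=\mathrm{diag}(1,e^{i\varphi})$. Before and after each call, apply a CNOT from the qubit to an ancilla freshly prepared in $\ket0$ for that call. Then measure the ancilla and apply $U\ad$ to the qubit. With $\MC$, this acts as the identity and the ancilla reads $0$. With $\NC$, the outcome $0$ occurs with Kraus operator $X=\mathrm{diag}(1,ae^{-i\varphi})$.

Take $\xi=\sqrt{\eta}\ket0+\sqrt{1-\eta}\ket1$ with $\eta>0$ small. Put $g_1=\|X\xi\|^2=a^2+\eps\eta$. The angle $\theta_1$ between the rays of $\xi$ and $X\xi$ satisfies
\begin{equation}
\sin^2\theta_1=\eta(1-\eta)\,|1-ae^{-i\varphi}|^2/g_1 .
\end{equation}

Start in $\xi$, and follow the two pure states produced by $\NC$ and $\MC$ when all ancillas read $0$. Between calls, rotate the Bloch sphere so that the first state returns to $\xi$. Use the remaining freedom to put the second state on the great circle through $\xi$ and $X\xi$, on the side of $\xi$ opposite to $X\xi$. Provided $n\theta_1\leq\pi/2$, each call then increases the angle between the two rays by $\theta_1$. At the end, output $\ket2$ if any ancilla read $1$. Up to a unitary, the final states are $\rho_{g,\theta}$ and $\sigma_0$, with $g=g_1^n$ and $\theta=n\theta_1$.

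As $\eta\to0$, the quantity $u=1-p/g$ equals $n\eps\eta/a^2+O(\eta^2)$. Hence $\sin^2\theta=cu+O(u^2)$, where
\begin{equation}
c=\frac{n|1-ae^{-i\varphi}|^2}{\eps}\geq\frac{n(1-a)^2}{1-a^2}=n\kappa .
\end{equation}
If $n\kappa>1-p$, then Eq.~\eqref{eq:criterion} fails for small $\eta$, so $D_T>1-p$. Similarly,
\begin{equation}
\ln\big(Q_{\alpha,z}/p^\alpha\big)=(\alpha-zc)u+O(u^2)
\end{equation}
is negative for small $\eta$ if $n\kappa>\alpha/z$.
\end{proof}

For example, when $\eps_R=0.1$, Eq.~\eqref{eq:adaptive} holds for every channel up to $n=37$. It fails for amplitude damping from $n=38$ on.

\subsection{Hilbert-Schmidt distance}

The Hilbert-Schmidt distance is not monotone, and here our result is weaker: we may need a few extra Kraus operators. The reason is the following rounding lemma. It is an instance of Pataki's extreme-point argument~\cite{Pataki}, which is used in a similar way for fair PCA in Ref.~\cite{fair}. For a positive integer $m$, let $\FC_m=\{T:0\leq T\leq I,\ \Tr T=m\}$. This is the convex hull of the projectors of rank $m$.

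\begin{lemma}\label{lem:round}
Let $L$ be a real-linear map from Hermitian operators to Hermitian $d\times d$ matrices. For each $T\in\FC_m$ there is $T'\in\FC_m$ with $L(T')=L(T)$ and $\rank T'\leq m+d-1$.
\end{lemma}

\begin{proof}
Take an extreme point $T'$ of the compact convex set $\FC_m\cap L^{-1}(L(T))$. Suppose that $j$ of its eigenvalues lie in $(0,1)$. If $j>d$, then $j^2>d^2+1$. So some nonzero traceless Hermitian $\Delta$, supported on the corresponding eigenvectors, has $L(\Delta)=0$. Both $T'\pm t\Delta$ then lie in the set for small $t$, a contradiction. Hence $j\leq d$. If $j=0$, the rank is $m$. Otherwise at most $m-1$ eigenvalues equal $1$, and the rank is at most $m-1+d$.
\end{proof}

Let $J=\sum_{x,y}\ketbra{x}{y}\otimes\NC(\ketbra{x}{y})$ be the Choi matrix of $\NC$, and assume $R<d\dim B$. Channels correspond to matrices $S\geq0$ with $\Tr_BS=I$, and the Kraus rank is $\rank S$. For a Hermitian $H$ with eigenvalues $h_1\geq h_2\geq\cdots$, write $h_i^+=\max\{h_i,0\}$ and $f(H)=\sum_{i\leq R}(h_i^+)^2$. A \emph{truncation} of $H$ is a matrix $\sum_{i\leq R}h_i^+\ketbra{v_i}$, for any choice of corresponding orthonormal eigenvectors $v_i$.

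\begin{theorem}\label{thm:hs}
The function $f(J+\Lambda\otimes I)-2\Tr\Lambda$ of a Hermitian operator $\Lambda$ on $A$ is convex and has a minimizer. For a minimizer, put $H=J+\Lambda\otimes I$. Some convex combination $S$ of truncations of $H$ is the Choi matrix of a channel in $\CC_{R+d-1}$ and satisfies
\begin{equation}\label{eq:hs}
\Tr[(J-S)^2]\leq\Tr[(J-S')^2]
\end{equation}
for the Choi matrix $S'$ of every channel in $\CC_R$. If $H$ has only one truncation, it is the unique optimum in $\CC_R$.
\end{theorem}

\begin{proof}
Fan's inequality states that $\Tr[HS]\leq\sum_ih_is_i$, where $s_1\geq s_2\geq\cdots$ are the eigenvalues of $S$. Equality holds exactly when $H$ and $S$ have a common ordered eigenbasis~\cite{BL}. Maximizing over the $s_i$ gives
\begin{equation}\label{eq:f}
f(H)=\max_{S\geq0,\ \rank S\leq R}\big(2\Tr[HS]-\Tr[S^2]\big),
\end{equation}
and the maximizers are exactly the truncations. In particular, $f$ is convex. Since $J\geq0$, we have $h_1\geq\lambda_{\max}(\Lambda)$. So the function in the theorem tends to infinity with $\|\Lambda\|$ and has a minimizer.

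Near a given $H$, the maximum in Eq.~\eqref{eq:f} can be restricted to a compact set. The subdifferential of such a maximum is the convex hull of the gradients at the maximizers~\cite{HUL}. Optimality of $\Lambda$ therefore gives a convex combination $S$ of truncations with $\Tr_BS=I$.

If the truncation is unique, then $\rank S\leq R$. Otherwise $h_R=h_{R+1}>0$. Let $H_>$ be the part of $H$ with eigenvalues above $h_R$, and let $k<R$ be its rank. The convex combinations of truncations are the matrices $H_>+h_RT$, with $T\in\FC_{R-k}$ on the eigenspace of $h_R$. Lemma~\ref{lem:round}, with $L=\Tr_B$, lets us choose $S$ of rank at most $R+d-1$.

Every Choi matrix $S'$ of a channel satisfies
\begin{multline}
\Tr[(J-S')^2]=\Tr[J^2]+2\Tr\Lambda\\
-\big(2\Tr[HS']-\Tr[S'^2]\big).
\end{multline}
By concavity, the last bracket is at least $f(H)$ when $S'=S$. By Eq.~\eqref{eq:f}, it is at most $f(H)$ when $\rank S'\leq R$, with equality only for truncations. This proves Eq.~\eqref{eq:hs} and the uniqueness claim.
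\end{proof}

For $d=1$ no extra rank is needed and $\Lambda=(1-\Tr\tau_R)/R$, so we recover Eq.~\eqref{eq:additive}. The duality argument and the uniqueness criterion adapt those of Grussler, Rantzer, and Giselsson~\cite{GRG}. Their rank bound grows with the multiplicity of $h_R$, whereas ours depends only on $R$ and $d$.

\subsection{Comparison of states and channels}

One might expect a channel to be exactly as compressible as its least compressible output. Let $s_R$ be the largest optimal trace-distance error in the QLRAP for the state $(\NC\otimes\mathrm{id})(\ketbra{\psi})$, over all pure inputs $\psi$ with a reference system. This can be smaller than $\eps_R$, but the two are closely related.

\begin{theorem}\label{thm:compare}
The number $s_R$ is the value of the semidefinite program $\min_{T\in\FC_R}\|\Gamma(I-T)\|$. For every integer $k\geq1$,
\begin{gather}
\eps_{R+d-1}\leq s_R\leq\eps_R,\label{eq:shift}\\
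\eps_{R+k-1}\leq(1+R/k)\,s_R .\label{eq:factor}
\end{gather}
Neither the shift $d-1$ nor the factor $1+R/k$ can be reduced in general.
\end{theorem}

\begin{proof}
We may enlarge $E$ so that all the ranks below are available. If $\psi$ has marginal $\omega$ on $A$, the output has the same nonzero spectrum as $\Tr_B[V\omega V\ad]$. By Ky Fan's principle, its optimal error is $\min_{T\in\FC_R}\Tr[\omega\,\Gamma(I-T)]$. Maximizing over $\omega$ and applying the minimax theorem gives the semidefinite program. Since $\FC_R$ contains the projectors of rank $R$, we get $s_R\leq\eps_R$.

Let $T$ be optimal. By Lemma~\ref{lem:round} with $L=\Gamma$, we may take $\rank T\leq R+d-1$. Then $T\leq P$ for a projector $P$ of rank $R+d-1$, which proves Eq.~\eqref{eq:shift}.

Next let $P$ project onto $R+k-1$ leading eigenvectors of any optimal $T$. The other eigenvalues are at most $R/(R+k)$, because $\Tr T=R$. Hence $I-P\leq(1+R/k)(I-T)$, and applying $\Gamma$ proves Eq.~\eqref{eq:factor}.

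Finally, consider the reset channel $X\mapsto\Tr[X]\ketbra{0}$ on $\mathbb{C}^d$. With $E=\mathbb{C}^d$, the map $\Gamma$ is the identity. So $\eps_m=1$ for all $m<d$, while $s_R=1-R/d$. Taking $R=1$ shows that the shift is needed. Taking $d=R+k$ gives equality in Eq.~\eqref{eq:factor}.
\end{proof}

For a state, the best projector is found by diagonalization. For a channel, the minimization in Eq.~\eqref{eq:eps} cannot be replaced by an efficiently computable exact formula unless $\mathrm{P}=\mathrm{NP}$. A related max-min problem is known to be hard in multicast beamforming~\cite{SDL}.

\begin{proposition}
Given Kraus operators with rational real and imaginary parts and a rational number $t$, it is NP-hard to decide whether $\eps_1\leq t$.
\end{proposition}

\begin{proof}
It is NP-complete to decide whether $\{1,\dots,r\}$ can be two-colored so that none of a given list of triples is monochromatic~\cite{Lovasz}. Given such a list, take the following unit vectors $v_x\in\mathbb{C}^r$:
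\begin{align*}
&\ket{j}&&\text{for each }j,\\
&\tfrac{1+i}{2}\big(\ket1\pm i\ket{j}\big)&&\text{for each }j\geq2,\\
&\tfrac12\big(\ket{j}+i\ket{k}-(1+i)\ket{l}\big)&&\text{for each triple }(j,k,l).
\end{align*}
Define a dephasing channel by $V\ket{x}=\ket{x}\otimes v_x$. Then $\eps_1\leq1-1/r$ exactly when some unit vector $w$ has $|\langle w|v_x\rangle|^2\geq1/r$ for all $x$.

The first family of constraints forces $|w_j|^2=1/r$. If we fix the phase so that $w_1>0$, the second family says that $w$ is real. So $w_j=b_j/\sqrt r$ with $b_j=\pm1$. The squared overlap for a triple is then $[(b_j-b_l)^2+(b_k-b_l)^2]/(4r)$. This is at least $1/r$ exactly when the three signs are not all equal.
\end{proof}

\section{Application: Environment compression}

Suppose that an algorithm calls $\NC$ a total of $n$ times. We wish to replace each call by a fixed isometry after which only $m$ qubits are discarded. Put $R=2^m$, and fix a tolerance $\delta\leq0.98$. Lemma~\ref{lem:lower} and Theorem~\ref{thm:main} show that some replacement changes the output of every such algorithm by at most $\delta$ in trace distance if and only if
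\begin{equation}
(1-\eps_{2^m})^n\geq1-\delta .
\end{equation}
The optimal replacement does not depend on $n$, on $\delta$, or on the algorithm.

Although finding it is hard in general, one more qubit makes a good replacement easy to find. Solve the semidefinite program of Theorem~\ref{thm:compare}, and let $P$ project onto $2R-1$ leading eigenvectors of the solution. The proof of Eq.~\eqref{eq:factor} gives $\|\Gamma(I-P)\|\leq2\eps_R$. The upper bound in Theorem~\ref{thm:main} applies to any projector, so for $\eps_R<1/2$ we obtain
\begin{equation}
\tfrac12\|\NC-\MC_P\|_\diamond\leq2\eps_R .
\end{equation}
Thus $m+1$ qubits suffice to come within a factor of two of the best $m$-qubit implementation. Up to numerical precision, the computation takes time polynomial in the dimensions.

\section{Conclusions}

We have solved the QLRAP for channels in the diamond distance. The optimal error is the least possible norm of the discarded part of a Kraus representation, and renormalizing the remaining part gives an optimal channel. This channel stays optimal under adaptive use and for R\'enyi divergences, under conditions that amplitude damping shows to be sharp. For states and Pauli channels it is optimal for every monotone distance.

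Several questions remain. We do not know the optimal channel beyond the thresholds of Theorem~\ref{thm:sharp}. Our Hilbert-Schmidt result can use up to $d-1$ extra Kraus operators, and we have not treated the other norms of Ref.~\cite{JL} for Choi matrices. It would also be interesting to allow approximations that keep a memory between calls.

\end{document}
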